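\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Attn}{\operatorname{Attn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\keep}{\mathrm{keep}}
\newcommand{\drop}{\mathrm{drop}}
\newcommand{\Opt}{\mathcal{E}}
\newcommand{\dz}[1]{\lVert #1\rVert_{\mathbb{Z}}}

\title{The Optimal Error of \emph{k}-Sparse Softmax Attention\\ for Every Score Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

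\begin{document}
\maketitle

\begin{abstract}
We determine how well a softmax attention output can be approximated by keeping at most $k$ keys and renormalizing. Tzachristas et al.\ bound the error of Top-$k$ truncation by the discarded mass $\tau_k$ times a head--tail diameter, and they find the partition that minimizes this diameter. Minimizing the diameter saves at most a factor of two. We show that the mass factor can be reduced by an unbounded amount, and we identify its optimal replacement.

For each attention distribution $P$ we define an explicit quantity $\Psi_{k,d}(P)\le\tau_k$ from sums of consecutive sorted weights. Let $\Opt_{k,d}(P)$ be the error of the best set of at most $k$ keys, in the worst case over values of diameter one in $\R^d$. For \emph{every} $P$, every $k$ and every $d\ge2$,
\[
\tfrac1{25}\,\Psi_{2k,d}(P)\;\le\;\Opt_{k,d}(P)\;\le\;10\,\Psi_{k,d}(P).
\]
When $d\ge130\log_2(8k)$ we obtain $\Opt_{k,d}(P)=\Theta(\Psi_{k,d}(P))$ with no change of budget, and logarithmic dimension is necessary for this. A deterministic polynomial-time algorithm attains the upper bound. We prove corresponding two-sided results for values of given variance and for selection rules that do not see the values.

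For i.i.d.\ Gaussian scores, Top-$k$ needs a constant fraction of the $n$ keys to guarantee a given output error. The optimal number of keys stays bounded as $n\to\infty$, and we give a closed-form design rule for it.
\end{abstract}

\section{Introduction}

A query with scores $s_1\ge\dots\ge s_n$ and values $v_1,\dots,v_n\in\R^d$ produces the output
\[
\Attn(q,K,V)=\sum_{i=1}^n p_iv_i,\qquad p_i=\frac{e^{s_i}}{\sum_j e^{s_j}}.
\]
A sparse mask restricts both sums to a set $H$ of at most $k$ indices, called the \emph{head}. The usual choice is the Top-$k$ head $\{1,\dots,k\}$.

Tzachristas et al.~\cite{source} analyze this choice through the tail mass $\tau_k=\sum_{i>k}p_i$, which is its total-variation error. Their Theorem~5.6 bounds the output error by
\begin{equation}\label{eq:source}
\min\Bigl\{\tau_k\,\phi(H),\ \sqrt{\tfrac{\tau_k}{1-\tau_k}\Var_P(V)}\Bigr\},
\qquad \phi(H)=\max_{i\in H,\,j\notin H}\|v_i-v_j\|.
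\end{equation}
They then ask which head--tail partition is best. Their main theorem (Theorem~5.8) identifies $\phi^\star=\min_H\phi(H)$ with the lightest edge of a maximum spanning tree. It optimizes one factor of an upper bound, and it controls neither the size nor the mass of the head. This leaves three questions:
\begin{itemize}
\item How small is the true output error of the best head of size at most $k$?
\item Which feature of the scores governs that error?
\item Can such a head be found efficiently, and must one read the values to find it?
\end{itemize}

\subsection{Contributions}

\begin{enumerate}
\item \textbf{An optimal replacement for the tail mass.}
We construct a head of size at most $k$ with error at most $20\,\Psi_{k,d}(P)\,\phi^\star$ (Theorem~\ref{thm:main}). The quantity $\Psi_{k,d}$, defined in \eqref{eq:psi}, never exceeds $\tau_k$. For equal scores it is $O(\sqrt{\min\{d,k\}}/k)$, while $\tau_k=1-k/n$.

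\item \textbf{Matching lower bounds for every score vector.}
Given any $P$, we build one value matrix on which all heads of size at most $k$ have large error. The bound matches up to an absolute constant when $d\ge130\log_2(8k)$. For all $d\ge2$ it matches up to a constant and a factor of two in the budget. Both dimension requirements are needed, the first up to its constant (Proposition~\ref{prop:sharp}).

\item \textbf{An optimal variance bound.}
We also replace the tail mass in the second term of \eqref{eq:source}. The new bound is optimal for every $P$ and $d\ge2$, up to constant factors in error and budget (Theorem~\ref{thm:var}).

\item \textbf{A Gaussian design rule free of $n$.}
For scores of variance $\sigma^2$, the rule $k\approx n\,\Phi_c(\sigma+\Phi^{-1}(\varepsilon))$ of \cite{source} becomes
\[
k\approx\frac{\Phi_c(\sigma+\Phi^{-1}(\varepsilon))}{\Phi_c(\sigma-\Phi^{-1}(\varepsilon))}
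\]
when the target is the output error. Theorem~\ref{thm:gauss} gives the precise two-sided statement.

\item \textbf{Selection without the values.}
Top-$k$ is the best deterministic rule that sees only the scores. The best randomized rule of this kind has expected error $\Theta(\Psi_{k,\infty}(P))$ in every dimension (Theorem~\ref{thm:blind}).
\end{enumerate}

\subsection{Applications to LLM-based systems}

Our heads are ordinary masks, so they require no change to the retained logits or values. The certificate $\Psi_{k,d}$ is computed from the scores in $O(n\log n)$ operations. Since it is two-sided, it also identifies the rows on which no small mask can be guaranteed to work. On those rows, a worst-case guarantee requires a larger budget or a different operator, such as a reweighted estimator.

\subsection{Scope and Structure}

We treat one query with arbitrary real scores. Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and notation. Section~\ref{sec:upper} states the main theorem and proves its upper bound. Section~\ref{sec:lower} contains the lower bounds and the variance theorem. Gaussian scores are the subject of Section~\ref{sec:gauss}, and selection algorithms that of Section~\ref{sec:alg}. Longer supporting proofs appear in the appendices.

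\section{Related Work}\label{sec:related}

\paragraph{Tail-Mass Certificates.}
Our starting point is \cite{source}. Bounds proportional to the discarded mass also appear in \cite{entmax,joshi}, and \cite{joshi} observes that they cannot certify a small head when attention is diffuse. The limits of Top-$k$ relative to jointly chosen supports are studied in \cite{yangli,mirz}. Adding a size constraint to the minimax cut leads to bottleneck graph partitioning, which reduces to subset sum \cite[\S5.1]{kx}. That problem still concerns $\phi$ and not the error itself.

\paragraph{Sampling with Reweighting.}
\textbf{MagicPIG}~\cite{magicpig}, \textbf{vAttention}~\cite{vattn} and the stratified estimators of \cite{santa,strat} sample keys and change their weights. Li~\cite{li} certifies such an estimator and shows that $\Theta(\varepsilon^{-2}\log(1/\delta))$ value reads are optimal in the worst case, for error $\varepsilon$ and failure probability $\delta$. These upper bounds do not hold for masks, as the sink example in Section~\ref{sec:upper} shows.

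\paragraph{Attention Coresets.}
\textbf{BalanceKV}~\cite{balancekv}, Liberty, Andoni and Kleiner~\cite{lak}, and Cohen~\cite{cohen} select keys by discrepancy methods. The last two obtain one subset for all queries in a ball, which is a stronger requirement than ours. Their size bounds grow like $e^r$, where $r$ bounds the scores. The result closest to our upper bound is \cite[Corollary~2.2]{cohen}: for one query and scalar values, a mask of size $O(e^r/\varepsilon)$ has error $\varepsilon$. Up to its constant, this follows from Theorem~\ref{thm:main}.

\paragraph{Convex Geometry.}
For equal weights, the rate $1/\sqrt k$ is Maurey's classical sampling bound, and the rate $\sqrt d/k$ follows from Ambrus, B\'ar\'any and Grinberg~\cite{abg}; see also \cite{rr}. Our rounding step is the Shapley--Folkman--Starr argument~\cite{starr} in the probabilistic form of Cassels~\cite{cassels}. The random multipliers in Lemma~\ref{lem:mult} adapt the standard random construction of small-bias sets (compare \cite{ar}).

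\paragraph{Position of This Work.}
The lower bounds in \cite{li,lak,cohen} use specially chosen scores. Here the scores are given, and only the values are adversarial. To our knowledge, this is the first characterization of the optimal masking error that holds for each score vector. The new ingredients are the quantity $\Psi_{k,d}$ and the hard values of Section~\ref{sec:lower}.

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Heads and Output Error}

Let $P=(p_1,\dots,p_n)$ with $p_1\ge\dots\ge p_n>0$ and $\sum_ip_i=1$, and let $1\le k<n$. We set $p_i=0$ for $i>n$ and $\tau_m=\sum_{i>m}p_i$. Norms are Euclidean. For a nonempty $H\subseteq[n]$, write
\[
p(H)=\sum_{i\in H}p_i,\qquad \mu_H=\frac1{p(H)}\sum_{i\in H}p_iv_i,\qquad \err(H)=\|\mu_H-\mu\|,
\]
where $\mu=\mu_{[n]}=\Attn(q,K,V)$. The same averages of another sequence $f$ are denoted by $\mu_H(f)$ and $\mu(f)$. Put $D=\max_{i,j}\|v_i-v_j\|$ and $\Var_P(V)=\sum_ip_i\|v_i-\mu\|^2$. Our object of study is
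\[
\Opt_{k,d}(P)=\sup_{V\in\R^{n\times d},\ D\le1}\ \ \min_{1\le|H|\le k}\err(H).
\]

\paragraph{Basic properties.}
Let $H$ be a nonempty proper subset of $[n]$.
\begin{itemize}
\item The head--tail identity $\mu-\mu_H=(1-p(H))(\mu_{[n]\setminus H}-\mu_H)$ of \cite{source} gives
\begin{equation}\label{eq:trivial}
\err(H)\le(1-p(H))\,D.
\end{equation}
Equality holds when $v_i$ is the indicator of $i\in H$.
\item Two values on the same side of the cut are both within $\phi(H)$ of any value on the other side. Hence
\begin{equation}\label{eq:phi}
D/2\le\phi^\star\le\phi(H)\le D.
\end{equation}
In particular, the diameter certificate $(1-p(H))\phi(H)$ is at least $\tau_kD/2$ for every head of size at most $k$.
\end{itemize}

\subsection{Rank Blocks}

For an integer $b\ge2$, define consecutive blocks of ranks, their masses, and the norm of the first $d$ masses:
\[
B_j=\{(j-1)b+1,\dots,jb\},\qquad Z_j=Z_j(b)=\sum_{i\in B_j}p_i,\qquad
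\Gamma_d(b)=\Bigl(\sum_{j\le d}Z_j^2\Bigr)^{1/2}.
\]
We allow $d=\infty$. Since the weights are sorted, $Z_1\ge Z_2\ge\cdots$, and
\begin{equation}\label{eq:interlace}
Z_{j+1}\le bp_i\le Z_{j-1}\quad(i\in B_j,\ j\ge2),\qquad Z_2\le bp_b\le Z_1.
\end{equation}
Also $\Gamma_t(b)\ge\sqrt{t/d}\;\Gamma_d(b)$ for $t\le d<\infty$.

\subsection{Notation Summary}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$n,\ k,\ d$ & Number of keys, budget, value dimension\\
$\tau_m$ & Mass outside the $m$ largest weights\\
$Z_j(b),\ \Gamma_d(b)$ & Block masses, and the norm of the first $d$ of them\\
$D,\ \phi^\star$ & Diameter and minimax cross diameter of the values\\
$\Opt_{k,d}(P)$ & Worst-case error of the best head\\
$\dz{x}$ & Distance from $x$ to the nearest integer\\
$\Phi,\ \Phi_c$ & Standard normal distribution function and $1-\Phi$\\
\bottomrule
\end{tabular}
\end{center}

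\section{Output-Level Theory of the Optimal Head}\label{sec:upper}

We compare Top-$k$ with two families of heads. The first keeps one key from each block, and so reaches down to rank $kb$. The second drops one key from each block, and reaches down to rank $k+\lfloor k/(b-1)\rfloor$. We assign them the costs
\[
\keep_b=\tau_{kb}+\Gamma_d(b),\qquad
\drop_b=\tau_{k+\lfloor k/(b-1)\rfloor}+\frac{\Gamma_d(b)}b,
\]
and define
\begin{equation}\label{eq:psi}
\boxed{\ \Psi_{k,d}(P)=\min\Bigl\{\tau_k,\ \inf_{b\ge2}\keep_b,\ \inf_{b\ge2}\drop_b\Bigr\}.\ }
\end{equation}
The terms $\keep_b$ with $b>n$ and $\drop_b$ with $b>k+1$ are at least $\tau_k$ and may be omitted. The minimum is therefore attained, and it is positive for $k<n$. The definition makes sense for all $k\ge1$ and is nonincreasing in $k$.

\subsection{The Characterization}

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for every $P$ and every $1\le k<n$.
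\begin{enumerate}
\item[(a)] For every $d\ge1$ and $V\in\R^{n\times d}$, a deterministic algorithm using polynomially many arithmetic operations finds a head $H$ with $|H|\le k$ and
\[
\err(H)\le10\,\Psi_{k,d}(P)\,D\le20\,\Psi_{k,d}(P)\,\phi^\star.
\]
\item[(b)] If $d\ge2$, then
$\Opt_{k,d}(P)\ge\frac1{25}\min\{\Psi_{k,d}(P),\tau_{2k}\}\ge\frac1{25}\Psi_{2k,d}(P)$.
\item[(c)] If $d\ge130\log_2(8k)$, then $c\,\Psi_{k,d}(P)\le\Opt_{k,d}(P)\le10\,\Psi_{k,d}(P)$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
The following two examples can both have large tail mass, yet they behave very differently.

\emph{Diffuse rows.} Take $b=\lceil n/k\rceil$. Then $\tau_{kb}=0$, $Z_1\le2np_1/k$ and $\Gamma_d(b)\le\min\{\sqrt d\,Z_1,\sqrt{Z_1}\}$, so
\[
\Psi_{k,d}(P)\le\min\Bigl\{\frac{2np_1\sqrt d}{k},\ \sqrt{\frac{2np_1}{k}}\Bigr\}.
\]
Equal scores have $np_1=1$. Scores with mean zero and maximum at most $r$ have $np_1\le e^r$, by Jensen's inequality.

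\emph{Rows with a sink.} Let $p_1=1/2$, let the other weights be equal, and let $k\le n/4$. Then $\keep_b\ge1/2$, and all other terms in \eqref{eq:psi} are at least $\tau_{2k}\ge1/4$. Thus $\Opt_{k,2}(P)\ge1/100$, even when a quarter of the keys may be kept.

\subsection{Balanced Transversals}

Put $y_i=p_i(v_i-\mu)$ for $i\le n$ and $y_i=0$ for $i>n$. Then $\sum_iy_i=0$, and
\begin{equation}\label{eq:y}
\|y_i\|\le Dp_i,\qquad \Bigl\|\sum_{i\le m}y_i\Bigr\|\le D\tau_m,\qquad
\err(H)=\frac{\|\sum_{i\in H}y_i\|}{p(H)}.
\end{equation}
The sets constructed below may contain indices larger than $n$. Deleting those indices changes none of these sums.

A \emph{transversal} of length $L\ge1$ is a set $S=\{i_1,\dots,i_L\}$ with $i_1=b$ and $i_j\in B_j$. Its deviation is
\[
e(S)=b\sum_{i\in S}y_i-\sum_{i\le Lb}y_i.
\]

\begin{lemma}[Balanced transversal]\label{lem:trans}
Every transversal of length $L$ satisfies
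\begin{equation}\label{eq:mass}
1-Z_1-\tau_{Lb}\le b\,p(S)\le1+Z_1.
\end{equation}
One with $\|e(S)\|\le3D\,\Gamma_d(b)$ can be found deterministically in polynomial time. A uniformly random one satisfies $\E\|e(S)\|\le3D\,\Gamma_\infty(b)$.
\end{lemma}

\begin{proof}
By \eqref{eq:interlace}, $\sum_{j=2}^{L+1}Z_j\le b\,p(S)\le Z_1+\sum_{j=1}^{L-1}Z_j$. This gives \eqref{eq:mass}. The first block contributes a vector of norm at most $2DZ_1\le2D\Gamma_d(b)$ to $e(S)$.

For the other blocks, consider the polytope of nonnegative vectors $(x_i)_{b<i\le Lb}$ with
\begin{equation}\label{eq:poly}
\sum_{i\in B_j}x_i=1\quad(2\le j\le L),\qquad b\sum_{b<i\le Lb}x_iy_i=\sum_{b<i\le Lb}y_i.
\end{equation}
It contains $x\equiv1/b$. While $x$ has more than $L-1+d$ positive entries, the homogeneous system has a nonzero solution supported on them. Move along that solution until an entry vanishes. When this process stops, at most $d$ blocks have more than one positive entry, because each block has at least one.

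Draw the $i_j\in B_j$ independently with probabilities $x_i$. The contribution of blocks $2,\dots,L$ to $e(S)$ is the sum of the independent centered vectors $by_{i_j}-\E\,by_{i_j}$. At most $d$ of them are not identically zero. By \eqref{eq:interlace}, the $j$th has second moment at most $D^2Z_{j-1}^2$. The sum therefore has second moment at most $D^2\Gamma_d(b)^2$.

Now fix the $i_j$ one at a time, each time minimizing the norm of the partial sum of centered vectors. The conditional second moment never increases, so the final sum has norm at most $D\Gamma_d(b)$. For a uniform transversal, apply the second-moment bound to $x\equiv1/b$ and count all blocks.
\end{proof}

\subsection{Proof of the Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write $\Psi=\Psi_{k,d}(P)$. If $\Psi=\tau_k$ or $\Psi>1/10$, the Top-$k$ head suffices by \eqref{eq:trivial}. Otherwise $\Psi\le1/10$, and one of two cases occurs.

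\emph{Case 1: $\Psi=\keep_b$.} Let $H$ be the transversal of length $k$ from Lemma~\ref{lem:trans}. By \eqref{eq:mass}, $b\,p(H)\ge1-\Psi\ge9/10$. By \eqref{eq:y},
\[
b\Bigl\|\sum_{i\in H}y_i\Bigr\|\le D\tau_{kb}+3D\Gamma_d(b)\le3D\Psi.
\]
Hence $\err(H)\le4D\Psi$.

\emph{Case 2: $\Psi=\drop_b$ with $b\le k+1$.} Put $L=\lfloor k/(b-1)\rfloor\ge1$ and $m=k+L$, so that $Lb\le m<(L+1)b$. Let $S$ be the transversal of length $L$ from Lemma~\ref{lem:trans}, and let $H=[m]\setminus S$. This set has $k$ elements, and
\[
\sum_{i\in H}y_i=\Bigl(1-\frac1b\Bigr)\sum_{i\le m}y_i-\frac{e(S)}b+\frac1b\sum_{Lb<i\le m}y_i.
\]
The norm of this vector is at most $D\tau_m+(3D\Gamma_d(b)+DZ_{L+1})/b\le4D\Psi$. By \eqref{eq:mass},
\[
p(H)\ge1-\tau_m-\frac{1+Z_1}b\ge\frac12-\Psi\ge\frac25.
\]
Hence $\err(H)\le10D\Psi$. The bound in terms of $\phi^\star$ follows from \eqref{eq:phi}.
\end{proof}

\section{Lower Bounds and Geometry of the Value Matrix}\label{sec:lower}

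We must fix the values before the head is chosen. Our construction has two parts. One coordinate has large error whenever the retained mass $p(H)$ is too large. The other coordinates turn weighted sums into integer counts, and have large error in the remaining case.

\subsection{A Coordinate that Limits the Retained Mass}

\begin{lemma}[Mass coordinate]\label{lem:massc}
Let $1\le m\le n$ and $f_i=\min\{1,p_m/p_i\}$. If $|H|\le k$ and $|\mu_H(f)-\mu(f)|\le\tau_{m-1}/2$, then $p(H)\le k/(m-\frac12)$.
\end{lemma}

\begin{proof}
We have $p_if_i\le p_m$, $\mu(f)=(m-1)p_m+\tau_{m-1}$ and $\tau_{m-1}\ge p_m$. Therefore
\[
\frac{kp_m}{p(H)}\ge\mu_H(f)\ge(m-1)p_m+\frac{\tau_{m-1}}2\ge\Bigl(m-\frac12\Bigr)p_m.\qedhere
\]
\end{proof}

\subsection{Coordinates that Force Rounding Error}

\begin{lemma}[Integer coordinates]\label{lem:int}
Fix integers $b\ge2$ and $G\ge1$. Let $(j_\ell,g_\ell)_{\ell\le r}$ be a list of pairs of positive integers with $\sum_{\ell:\,j_\ell=j}g_\ell\le G$ for each $j$. There are vectors $w_1,\dots,w_n\in\R^r$, with nonnegative entries summing to at most one, such that for every $\ell$ and every head $H$ of mass $\rho=p(H)$,
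\[
\mu(w)_\ell=\frac{Z_{j_\ell}\,g_\ell}{G+b},\qquad
|\mu_H(w)_\ell-\mu(w)_\ell|\ge\frac{Z_{j_\ell}}{G+b}\cdot\frac{\dz{\rho g_\ell}}{\rho}.
\]
\end{lemma}

\begin{proof}
Set coordinate $\ell$ to zero if $Z_{j_\ell}=0$. For a block with $Z_j>0$, put $a=Z_j/(G+b)$. Then
\[
\sum_{i\in B_j}\lfloor p_i/a\rfloor\ge(G+b)-b=G.
\]
Regard key $i$ as holding $\lfloor p_i/a\rfloor$ units, and give $g_\ell$ of the block's units to each $\ell$ with $j_\ell=j$, using no unit twice. Let $N_{i\ell}$ be the number that $\ell$ receives from key $i$; it is zero for $i\notin B_j$. Define $w_{i\ell}=aN_{i\ell}/p_i$ for $i\le n$. Then $\sum_\ell w_{i\ell}\le1$ and $\mu(w)_\ell=ag_\ell$. Finally,
\[
\mu_H(w)_\ell-\mu(w)_\ell=\frac a\rho\Bigl(\sum_{i\in H}N_{i\ell}-\rho g_\ell\Bigr),
\]
and the sum on the right is an integer.
\end{proof}

When $\rho$ is small, one multiplier $g_\ell$ per block will suffice. When $\rho$ may be close to one, the head could be chosen to make $\rho g_\ell$ an integer. The next lemma gives multipliers that work for all relevant $\rho$ at once.

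\begin{lemma}[Multipliers for all masses]\label{lem:mult}
Let $b\ge2$, $t\ge1$ and $Q=2^h$ with $h\ge2$. There is a list of $2t+64(h-1)$ pairs $(j_\ell,g_\ell)$ of positive integers, with $\sum_{\ell:\,j_\ell=j}g_\ell\le129Q+1$ for each $j$, such that
\[
\Bigl(\sum_\ell Z_{j_\ell}^2\dz{\rho g_\ell}^2\Bigr)^{1/2}\ge\frac{\rho\,\Gamma_t(b)}{8\pi}
\qquad\text{for all }0<\rho\le1-\frac1Q.
\]
(Proof in Appendix~\ref{app:mult}.)
\end{lemma}

\subsection{Proof of the Lower Bounds}\label{sec:lowerproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let $\psi=\min\{\Psi_{k,d},\tau_{2k}\}$ for (b) and $\psi=\Psi_{k,d}$ for (c). We may assume $\psi>0$. Let $m$ be the least integer with $\tau_m\le\psi/2$. Since $\tau_k\ge\psi$, we have $k<m\le n$. In (b) we even have $m>2k$.

We take $v_i=(f_i,w_i)$, with $f$ from Lemma~\ref{lem:massc} and $w$ from Lemma~\ref{lem:int}, padded with zeros to dimension $d$. The $w_i$ have norm at most one and nonnegative inner products, and $0\le f_i\le1$. So $D\le\sqrt3$.

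Let $|H|\le k$ and $\rho=p(H)$. Since $\tau_{m-1}>\psi/2$, Lemma~\ref{lem:massc} shows that $\err(H)\ge\psi/4$ unless
\begin{equation}\label{eq:rho}
\rho\le\frac k{m-1/2}.
\end{equation}
It remains to choose $w$, independently of $H$, so that \eqref{eq:rho} also forces a large error.

\emph{Case 1: $m>2k$.} Put $b=\lceil m/k\rceil\ge3$. We have $\tau_{kb}\le\psi/2$ and $\keep_b\ge\psi$, so $\Gamma_d(b)\ge\psi/2$. Let $g=\lfloor(b-1)/2\rfloor\ge b/4$. Apply Lemma~\ref{lem:int} with $G=g$ and the pairs $(j,g)$ for $1\le j\le d-1$.

Since $m-1\ge k(b-1)$, inequality \eqref{eq:rho} gives $\rho\le1/(b-1)$. Thus $\rho g\le1/2$ and $\dz{\rho g}=\rho g$. It follows that
\[
\err(H)\ge\frac g{g+b}\,\Gamma_{d-1}(b)\ge\frac{\Gamma_d(b)}{5\sqrt2}\ge\frac\psi{10\sqrt2}.
\]
Dividing the values by $\sqrt3$ gives $\Opt_{k,d}\ge\psi/(10\sqrt6)\ge\psi/25$. This proves the first inequality in (b). The second holds because $\Psi_{2k,d}$ is at most both $\Psi_{k,d}$ and $\tau_{2k}$.

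\emph{Case 2: $k<m\le2k$.} This case arises only in (c), so $d\ge130\log_2(8k)$. Put $b=1+\lfloor k/(m-k)\rfloor$, which lies in $[2,k+1]$. Then $k+\lfloor k/(b-1)\rfloor\ge m$, so $\drop_b\ge\psi$ gives $\Gamma_d(b)/b\ge\psi/2$. By \eqref{eq:rho},
\[
1-\rho\ge\frac{m-k-1/2}{m-1/2}\ge\frac{m-k}{4k}>\frac1{4b}.
\]
Choose $Q=2^h$ with $4b\le Q<8b$, and let $t=\lfloor d/4\rfloor\ge d/5$. Since $h-1\le\log_2(8k)$, the list in Lemma~\ref{lem:mult} has at most $d/2+64d/130\le d-1$ pairs. Apply Lemma~\ref{lem:int} to this list with $G=129Q+1$, so that $G+b\le130Q\le1040b$. We obtain
\[
\err(H)\ge\frac{\Gamma_t(b)}{8\pi\cdot1040\,b}\ge\frac{\psi}{16\pi\sqrt5\cdot1040}.
\]
Dividing the values by $\sqrt3$ completes the proof of (c).
\end{proof}

\subsection{The Dimension Hypotheses Are Needed}

\begin{proposition}[Low-dimensional exceptions]\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[(i)] Let $k\to\infty$ and $d=o(\log k)$, and let $P$ be uniform on $k+d$ keys. Then $\Opt_{k,d}(P)/\Psi_{k,d}(P)\to0$.
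\item[(ii)] For each $k$ there is a $P$ with $\Opt_{k,1}(P)\le2/k$ and $\Psi_{2k,1}(P)\ge1/2$.
\end{enumerate}
(Proof in Appendix~\ref{app:sharp}.)
\end{proposition}

\subsection{Variance-Based Bounds}

If the values are measured by their variance, only the first block mass matters. Define
\[
\Xi_k(P)=\min\Bigl\{\tau_k,\ \inf_{b\ge2}\bigl(\tau_{kb}+Z_1(b)\bigr)\Bigr\}.
\]

\begin{theorem}[Optimal variance bound]\label{thm:var}
For all $P$, $k$ and $V$, some head of size at most $k$ satisfies
\[
\err(H)\le\sqrt{6\,\Xi_k(P)\Var_P(V)}.
\]
Conversely, for all $P$ and $k$ there are nonconstant values in $\R^2$ for which every head of size at most $k$ satisfies
\[
\err(H)\ge\tfrac18\sqrt{\Xi_{4k}(P)\Var_P(V)}.
\]
(Proof in Appendix~\ref{app:var}.)
\end{theorem}

For equal scores $\Xi_k\le2/k$, whereas the factor $\tau_k/(1-\tau_k)$ in \eqref{eq:source} equals $(n-k)/k$.

\section{Probabilistic Analysis under a Gaussian Score Model}\label{sec:gauss}

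Suppose that the unsorted scores are i.i.d.\ Gaussian with variance $\sigma^2>0$. In the limit, the top fraction $x$ of the keys carries mass
\[
\Lambda(x)=\Phi\bigl(\sigma+\Phi^{-1}(x)\bigr)\quad(0\le x\le1),\qquad \Lambda(x)=1\quad(x\ge1).
\]
This restates the Gaussian law of \cite{source}. For fixed $k$, the worst-case Top-$k$ error $\tau_k$ therefore tends to one. The optimal error is instead described by
\[
\psi_{k,d}(\sigma)=\min_{0\le\beta\le1}\Bigl\{1-\Lambda(k\beta)+\Bigl(\sum_{j=1}^d\bigl[\Lambda(j\beta)-\Lambda((j-1)\beta)\bigr]^2\Bigr)^{1/2}\Bigr\}.
\]

\begin{theorem}[Gaussian law for the optimal head]\label{thm:gauss}
Fix $\sigma>0$ and $d\ge2$. For each fixed $k$, almost surely,
\[
\tfrac1{25}\psi_{k,d}(\sigma)\le\liminf_{n\to\infty}\Opt_{k,d}(P)\le\limsup_{n\to\infty}\Opt_{k,d}(P)\le10\,\psi_{k,d}(\sigma).
\]
Moreover:
\begin{enumerate}
\item[(i)] For $0<\varepsilon<1/2$, let $\kappa_\varepsilon=\Phi_c(\sigma+\Phi^{-1}(\varepsilon))/\Phi_c(\sigma-\Phi^{-1}(\varepsilon))$. If $k\le\kappa_\varepsilon$, then $\psi_{k,d}(\sigma)\ge\varepsilon$. If $k\ge\kappa_\varepsilon$, then $\psi_{k,d}(\sigma)\le\varepsilon+\min\{\varepsilon\sqrt d,\sqrt\varepsilon\}$.
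\item[(ii)] As $k\to\infty$, the ratio of $\psi_{k,d}(\sigma)$ to
\[
\frac{\sqrt d}k\exp\Bigl(\sigma\sqrt{2\log k}-\frac{\sigma^2}2\Bigr)
\]
lies between $\frac12-o(1)$ and $1+o(1)$.
\end{enumerate}
(Proof in Appendix~\ref{app:gauss}.)
\end{theorem}

\paragraph{Interpretation.}
Top-$k$ pays for the rank at which the cumulative mass reaches $1-\varepsilon$. The number $\kappa_\varepsilon$ is the ratio of that rank to the rank at which the cumulative mass reaches $\varepsilon$. The context length cancels in this ratio.

\section{Certifying Selection Algorithms}\label{sec:alg}

\subsection{Selection with Access to the Values}

The proof of Theorem~\ref{thm:main}(a) gives the following procedure.
\begin{enumerate}
\item Sort the weights, form their prefix sums, and evaluate \eqref{eq:psi}. Block length $b$ takes $O(n/b)$ operations, so the total is $O(n\log n)$.
\item If $\Psi_{k,d}=\tau_k$ or $\Psi_{k,d}>1/10$, return the Top-$k$ head.
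\item Otherwise compute the transversal of Lemma~\ref{lem:trans} for the minimizing $b$. Keep it or drop it, according to which term attains the minimum.
\item Compare this head with the Top-$k$ head, and return the one with smaller error.
\end{enumerate}
The output satisfies Theorem~\ref{thm:main}(a). By the last step, its error also never exceeds the Top-$k$ certificate \eqref{eq:source}.

\subsection{Selection from the Scores Alone}

A \emph{value-blind rule} is a probability distribution on heads of size at most $k$ that depends only on $P$. Its risk in dimension $d$ is the supremum of $\E\,\err(H)$ over values in $\R^d$ with $D\le1$. By the equality case of \eqref{eq:trivial}, the least risk of a deterministic rule is exactly $\tau_k$.

\begin{theorem}[Optimal value-blind selection]\label{thm:blind}
For every $P$, $k<n$ and $d\ge1$, the least risk of a value-blind rule lies between $c'\,\Psi_{k,\infty}(P)$ and $10\,\Psi_{k,\infty}(P)$, where $c'>0$ is an absolute constant.
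\end{theorem}

\begin{proof}
For the upper bound, repeat the proof of Theorem~\ref{thm:main}(a) with $\Gamma_\infty$ and a uniformly random transversal. The lower bounds on $p(H)$ hold for every transversal. The bound on $\|e(S)\|$ holds in expectation, by Lemma~\ref{lem:trans}.

For the lower bound, choose an integer $d'\ge\max\{n,130\log_2(8k)\}$, so that $\Psi_{k,d'}=\Psi_{k,\infty}$. Section~\ref{sec:lowerproof} gives $v_i=(f_i,w_i)\in\R^{d'}$ with $\|v_i\|_1\le2$ and $\|\mu_H(v)-\mu(v)\|\ge c\,\Psi_{k,\infty}$ for all heads of size at most $k$. Let $\xi\in\{\pm1\}^{d'}$ be uniform, and put $z_i=\langle\xi,v_i\rangle/4$. These scalar values have diameter at most one. Khintchine's inequality $\E|\langle\xi,a\rangle|\ge\|a\|/\sqrt2$ \cite{szarek} gives, for each such $H$,
\[
\E_\xi|\mu_H(z)-\mu(z)|\ge\frac{c\,\Psi_{k,\infty}}{4\sqrt2}.
\]
Average over $H$ according to the rule, and then fix a $\xi$ that attains at least the average.
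\end{proof}

\section{Conclusion and Outlook}

The tail mass is the exact worst-case error of a fixed head, but it can greatly overstate the error of the best head. We have shown that $\Psi_{k,d}$ takes its place for every score vector. In the sense of Theorem~\ref{thm:main}, one of three simple strategies is always near-optimal: Top-$k$, keeping one key per rank block, or dropping one key per rank block.

Two cases remain open. For $2\le d=o(\log k)$ our characterization loses a factor of two in the budget, and for $d=1$ it gives only an upper bound. By Proposition~\ref{prop:sharp}, a sharper answer in either case needs a different formula.

\section*{Limitations}

The results concern one query and assume that all its scores are known, so they do not reduce the cost of scoring. The deterministic algorithm also reads the values; only the value-blind rule reads at most $k$ of them. The lower bounds are worst-case over values, and a particular value matrix may admit a better head. The constants are not optimized, and we report no experiments.

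\appendix
\section{Deferred Proofs}

\subsection{Multipliers for All Masses (Lemma~\ref{lem:mult})}\label{app:mult}

\begin{proof}
We use three types of pairs, with all random choices independent:
\begin{enumerate}
\item $(j,1)$ for each $j\le t$;
\item $(j,g)$ for each $j\le t$, with $g$ uniform on $[Q]$;
\item for each $u=0,\dots,h-2$, sixty-four pairs $(1,g)$, with $g$ uniform on $[Q/2^u]$.
\end{enumerate}
The multipliers of any one block sum to at most $1+Q+128Q$. If $\rho\le1/2$, the first type alone gives the bound $\rho\,\Gamma_t(b)$. For $\rho>1/2$, put $x=1-\rho\in[1/Q,1/2]$ and note that $\dz{\rho g}\ge|\sin(\pi gx)|/\pi$.

The intervals $J_s=[2^{s-1}/Q,2^s/Q]$, $1\le s\le h-1$, cover this range. Let $A_s$ index all pairs of the second type and those of the third type with $u\le s-1$. Put
\[
\lambda_\ell=\frac{Z_{j_\ell}^2}{Z_1^2}\le1,\qquad
T_s=\sum_{\ell\in A_s}\lambda_\ell=\frac{\Gamma_t(b)^2}{Z_1^2}+64s,\qquad
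F_s(x)=\Bigl(\sum_{\ell\in A_s}\lambda_\ell\sin^2(\pi g_\ell x)\Bigr)^{1/2}.
\]

Fix $x\in J_s$ and $\ell\in A_s$. Then $g_\ell$ is uniform on some $[N]$ with $Nx\ge1$. Summing a geometric series gives
\[
|\E\cos(2\pi g_\ell x)|\le\frac1{N\sin\pi x}\le\frac1{2Nx}\le\frac12,
\]
so $\E\sin^2(\pi g_\ell x)\ge1/4$. Since $e^{-y}\le1-y/2$ on $[0,1]$, independence gives $\E\,e^{-F_s(x)^2}\le e^{-T_s/8}$. By Markov's inequality,
\[
\Pr\bigl[F_s(x)^2\le T_s/16\bigr]\le e^{-T_s/16}\le e^{-4s}.
\]

Divide $J_s$ into $2^{s+3}$ intervals of length $1/(16Q)$. Since $\sum_{s\ge1}2^{s+3}e^{-4s}<1$, some outcome has $F_s>\sqrt{T_s}/4$ at all their midpoints, for all $s$. The function $F_s$ is Lipschitz with constant $\pi Q\sqrt{T_s}$. Hence, throughout $J_s$,
\[
F_s(x)\ge\Bigl(\frac14-\frac\pi{32}\Bigr)\sqrt{T_s}\ge\frac{\Gamma_t(b)}{8Z_1}.
\]
Multiplying by $Z_1/\pi$ and using $\rho\le1$ proves the lemma.
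\end{proof}

\subsection{Low-Dimensional Exceptions (Proposition~\ref{prop:sharp})}\label{app:sharp}

In both parts let $D\le1$ and $u_i=v_i-\mu$, so that $\|u_i\|\le1$ and $\sum_ip_iu_i=0$.

\begin{proof}[Proof of (i)]
Let $n=k+d$. We first check that $\Psi_{k,d}\ge\sqrt d/(2n)$. We have $\tau_k=d/n$, and Cauchy--Schwarz gives $\keep_b\ge(Z_1+\dots+Z_d)/\sqrt d\ge\sqrt d/n$. For $\drop_b$, put $L=\lfloor k/(b-1)\rfloor$. If $L\le d/2$, then $\tau_{k+L}\ge d/(2n)$. Otherwise $r=\min\{L,d\}$ satisfies $r\ge d/2$ and $rb\le k+d=n$. The first $r$ blocks are then full, so $\Gamma_d(b)/b\ge\sqrt{d/2}/n$.

For the upper bound we use Banaszczyk's estimate for the Steinitz problem~\cite{ban}: any $n$ vectors in the Euclidean unit ball of $\R^d$ with sum zero can be ordered so that all partial sums have norm $O(\sqrt d+\sqrt{\log n})$. Order the $u_i$ in this way. All partial sums then lie in a ball of radius $R=O(\sqrt{\log n})$.

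Consider the partial sums whose lengths are multiples of $d$ in $[0,n/2]$. There are $N>n/(2d)$ of them. Comparing volumes shows that two are within distance $4RN^{-1/d}\le8Rn^{-1/d}$. Discard the keys between these two positions. This removes between $d$ and $n/2$ keys, so the remaining head has size at most $k$ and error at most $16Rn^{-1/d}/n$. With $y=(\log n)/d\to\infty$, we conclude that $\Opt_{k,d}/\Psi_{k,d}=O(\sqrt y\,e^{-y})\to0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $N=2k^2$. For $\ell=0,\dots,M-1$, take a class of $N2^\ell$ keys, each of weight $1/(MN2^\ell)$. Then $p_i\le2/(Mi)$. With budget $2k$ and $d=1$,
\[
\keep_b=1-\sum_{b<i\le2kb}p_i\ge1-\frac{2\log(2k)}M.
\]
The other terms in \eqref{eq:psi} are at least $\tau_{4k}\ge1-2(1+\log(4k))/M$. So $\Psi_{2k,1}\ge1/2$ for large $M$.

If some $|u_i|\le1/k$, keep that key alone. Otherwise the positive and negative parts of $\sum_ip_iu_i$ both exceed $1/(2k)$, so each sign carries mass greater than $1/(2k)$. All classes have equal mass, so each sign occurs at least $k$ times in some class. Also, every class contains $k$ keys of a common sign. Hence there are two equal or adjacent classes, one with $k$ positive keys and the other with $k$ negative keys. Let $p$ be the larger of their two weights.

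Select $k$ of these keys one by one, each time with sign opposite to the running sum of $p_iu_i$ (either sign if the sum is zero). The running sum stays in $[-p,p]$, and the selected mass is at least $kp/2$. The error is therefore at most $2/k$.
\end{proof}

\subsection{Optimal Variance Bound (Theorem~\ref{thm:var})}\label{app:var}

\begin{proof}[Proof of the upper bound]
Write $\Xi=\Xi_k(P)$ and $\nu=\Var_P(V)$. By Cauchy--Schwarz, every index set $U$ satisfies
\begin{equation}\label{eq:cs}
\Bigl\|\sum_{i\in U}y_i\Bigr\|^2\le p(U)\,\nu.
\end{equation}
If $\Xi>1/5$, keep only the value nearest to $\mu$. Its squared error is at most $\nu\le5\Xi\nu$. If $\Xi=\tau_k\le1/5$, apply \eqref{eq:cs} to the tail. The Top-$k$ head then has squared error at most $\tau_k\nu/(1-\tau_k)^2\le2\Xi\nu$.

Otherwise $\Xi=\tau_{kb}+Z_1\le1/5$ for some $b$. Draw $i_j$ uniformly and independently from $B_j$ for $2\le j\le k+1$. Let $H$ be the set of these indices, and put $X=b\sum_{i\in H}y_i$. Since $\sum_iy_i=0$, inequality \eqref{eq:cs} gives
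\[
\|\E X\|^2\le(Z_1+\tau_{(k+1)b})\nu\le\Xi\nu.
\]
By independence and \eqref{eq:interlace},
\[
\E\|X-\E X\|^2\le\sum_{i>b}bp_i^2\|v_i-\mu\|^2\le Z_1\nu\le\Xi\nu.
\]
Every outcome has $b\,p(H)\ge\sum_{j=3}^{k+2}Z_j\ge1-2\Xi\ge3/5$. Thus $\E\,\err(H)^2\le\frac{50}9\Xi\nu\le6\Xi\nu$.
\end{proof}

\begin{proof}[Proof of the lower bound]
We may assume $\psi=\Xi_{4k}(P)>0$. Choose $\theta>0$ with $\sum_i\min\{p_i,\theta\}=\psi/2$, and put $x=\psi/(2\theta)$. At most $\lfloor x\rfloor$ weights exceed $\theta$. So $\tau_{\lfloor x\rfloor}\le\psi/2<\tau_{4k}$, and hence $x>4k$. Put $b=\lceil x/(4k)\rceil$. Then $2\le b<x/(2k)$ and $\tau_{4kb}\le\psi/2$. The definition of $\psi$ now gives $Z_1(b)\ge\psi/2$.

Let $f_i=\min\{1,\theta/p_i\}$, so that $\mu(f)=\psi/2$. A head with $|H|\le k$ and $p(H)\ge1/b$ has $\mu_H(f)\le k\theta b<\psi/4$. Its error in $f$ exceeds $\psi/4$.

Next apply Lemma~\ref{lem:int} to the single pair $(1,g)$, with $G=g=\lfloor b/2\rfloor\ge b/3$. This gives $w_i\in[0,1]$ with $\mu(w)\ge Z_1/4\ge\psi/8$. A head with $p(H)<1/b$ has $p(H)g\le1/2$, so its error in $w$ is at least $\mu(w)$. Scale $w$ down so that $\mu(w)=\psi/8$; the last property is preserved.

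For $v_i=(f_i,w_i)$, every head of size at most $k$ has error at least $\psi/8$. In particular, the values are nonconstant. Both coordinates lie in $[0,1]$, so $\Var_P(V)\le\mu(f)+\mu(w)\le\psi$. The claim follows.
\end{proof}

\section{Gaussian Model}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Shifting the scores does not change $P$, so take their mean to be zero. For a score $s$ we have $\E[e^s\mathbf 1_{\{s>\sigma z\}}]=e^{\sigma^2/2}\Phi_c(z-\sigma)$. By the strong law of large numbers, the following holds almost surely for all rational $z$. The fraction of scores above $\sigma z$ tends to $\Phi_c(z)$, and their mass tends to $\Phi_c(z-\sigma)=\Lambda(\Phi_c(z))$. Since $\tau_m$ is monotone in $m$ and $\Lambda$ is continuous,
\begin{equation}\label{eq:unif}
\sup_{m\ge0}|1-\tau_m-\Lambda(m/n)|\longrightarrow0.
\end{equation}

Write the function minimized in $\psi_{k,d}(\sigma)$ as $a(\beta)=1-\Lambda(k\beta)+\gamma(\beta)$. It is continuous and $a(0)=1$. By \eqref{eq:unif}, $\keep_b-a(b/n)\to0$ uniformly over $2\le b\le n$. The other terms in \eqref{eq:psi} are at least $\tau_{2k}$, which tends to one. Hence $\Psi_{k,d}(P)\to\psi_{k,d}(\sigma)\le1$. Theorem~\ref{thm:main}(a) and (b) give the first assertion.

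The derivative $\Lambda'(x)=\exp(-\sigma\Phi^{-1}(x)-\sigma^2/2)$ decreases on $(0,1)$, so $\Lambda$ is concave on $[0,\infty)$. The increments in $\gamma(\beta)$ are thus nonincreasing, and they sum to $\Lambda(d\beta)\le1$. Therefore
\begin{equation}\label{eq:gamma}
\max\Bigl\{\Lambda(\beta),\frac{\Lambda(d\beta)}{\sqrt d}\Bigr\}\le\gamma(\beta)\le\min\Bigl\{\sqrt d\,\Lambda(\beta),\sqrt{\Lambda(\beta)}\Bigr\}.
\end{equation}

(i) Put $\beta_0=\Lambda^{-1}(\varepsilon)$. Then $\kappa_\varepsilon=\Lambda^{-1}(1-\varepsilon)/\beta_0$. If $k\ge\kappa_\varepsilon$, evaluate $a$ at $\beta_0$ and use \eqref{eq:gamma}. If $k\le\kappa_\varepsilon$, then $\gamma(\beta)\ge\varepsilon$ for $\beta\ge\beta_0$, and $1-\Lambda(k\beta)\ge\varepsilon$ for $\beta\le\beta_0$.

(ii) As $x\to0$, we have $z=-\Phi^{-1}(x)=\sqrt{2\log(1/x)}+o(1)$. Mills' ratio gives
\[
\frac{\Lambda(x)}x=\frac{\Phi_c(z-\sigma)}{\Phi_c(z)}\sim\exp\Bigl(\sigma\sqrt{2\log(1/x)}-\frac{\sigma^2}2\Bigr).
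\]
In particular, $\Lambda(tx)\sim t\Lambda(x)$ for each fixed $t>0$. Taking $\beta=1/k$ shows that $\psi_{k,d}(\sigma)\le\sqrt d\,\Lambda(1/k)$, which tends to zero. For $\beta\le1/(2k)$ we have $a(\beta)\ge1-\Lambda(1/2)>0$, so for large $k$ the minimum is attained at some $\beta>1/(2k)$. There \eqref{eq:gamma} gives
\[
a(\beta)\ge\frac{\Lambda(d/(2k))}{\sqrt d}\sim\frac{\sqrt d}2\,\Lambda(1/k).\qedhere
\]
\end{proof}

\end{document}
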